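# NLIN-hardness of Minimum Binary Decision Diagram Identification from Partial Truth Tables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An ordered binary decision diagram (BDD) [1] stores a Boolean function by sharing its equal subfunctions. From a complete truth table, a smallest BDD can be found in polynomial time, even if the variable ordering has to be chosen [2]. In logic design and in learning, however, many values are unspecified, and one wants to fill them in so that the BDD becomes small. For a partial truth table of length $N=2^n$, exhaustive search does this in time $2^{O(N)}$.

Takenaga and Yajima [3] prove that, for a fixed ordering, this problem is NP-complete both for the width and for the number of nodes. They leave free orderings as future work. Their reductions turn a graph with $\nu$ vertices into tables of length $\Theta(\nu^6)$ and $\Theta(\nu^7)$. Under the Exponential Time Hypothesis (ETH), this excludes time $2^{o(N^{1/6})}$ and $2^{o(N^{1/7})}$ respectively. [4], [5] and [6] prove hardness of approximation for BDDs and automata when the input is a BDD or a list of examples. [7] treats partial truth tables with a free ordering, and shows under ETH that minimizing the number of nodes takes time $N^{\Omega(\log\log N)}$.

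In this paper we show that the polynomial loss in such reductions can be removed completely. Let NLIN be Grandjean's class of languages accepted in linear time by nondeterministic random access machines [8, 9]. It contains 3-SAT and every language accepted in linear time by a nondeterministic multitape Turing machine. We reduce every language in NLIN to BDD identification so that an input of $m$ bits becomes a partial truth table with only $O(m)$ entries. For both the width and the number of nodes, the results are as follows.

- With a fixed ordering, the problem is NLIN-complete under deterministic linear-time reductions. Hence, unconditionally, no deterministic multitape Turing machine solves it in time $O(N)$.
- With a free ordering, the problem is NLIN-hard under deterministic polynomial-time reductions of linear output length.
- Each of these four problems has a $2^{o(N)}$-time algorithm if and only if every language in NLIN has a $2^{o(m)}$-time algorithm. Under ETH, each requires time $2^{\Omega(N/\log N)}$.

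Few natural NLIN-complete problems are known, and SAT is believed not to be one of them [10]. The closest one is the reduction of incompletely specified automata [8], whose input is a graph with arbitrary pointers. A truth table has no pointers, and its BDD has only $O(N/\log N)$ nodes. A reduction of linear length must therefore store $\Omega(\log N)$ bits in a typical node. We know of no earlier NLIN-complete minimization problem whose input is a truth table.

## 2 Binary Decision Diagrams

A BDD is an acyclic graph with one root, value nodes 0 and 1, and variable nodes that each have a 0-edge and a 1-edge. All paths test variables in accordance with one ordering. The *size* is the number of variable nodes. The *width* is the largest number of nodes in a level, where we require that no path skips a variable. Counting the edges that skip a level instead, as in [3], gives the same minimum width.

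For a set $S$ of variables, an *$S$-section* of a function is obtained by fixing all variables outside $S$. Given an ordering, let $S_j$ be the set of its last $j$ variables. We use two standard facts [11].

- The minimum width for this ordering is the maximum over $j\ge1$ of the number of distinct $S_j$-sections.
- The minimum size for this ordering is the sum over $j\ge1$ of the number of distinct $S_j$-sections that depend on the first variable of $S_j$.

A *pattern* is a string over $\{0,1,*\}$. A binary string *matches* a pattern, or is a *completion* of it, if it is obtained by replacing the stars with bits. Two patterns of equal length *conflict* if they have no common completion. A pattern is *split* if its two halves conflict. In particular, a binary string is split if its halves differ.

A *table* is a pattern of length $2^n$, read as the list of values of a partial function of $x_1,\dots,x_n$ in lexicographic order. Cutting a pattern into consecutive pieces of length $2^j$ gives its *blocks* of that length. For the *natural ordering* $x_1,\dots,x_n$, the $S_j$-sections are the blocks of length $2^j$. Thus the size is the number of distinct split blocks.

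All logarithms are binary.

## 3 Minimum Binary Decision Diagram Identification

### 3.1 NLIN-completeness for a Fixed Variable Ordering

**Definition:** TABLE WIDTH
Input: A table $T$ and an integer $k$.
Output: Does some completion of $T$ have a BDD of width at most $k$ in the natural ordering?

**Definition:** TABLE SIZE
Input: A table $T$ and an integer $k$.
Output: Does some completion of $T$ have a BDD of size at most $k$ in the natural ordering?

We use the following form of the definition of NLIN. A machine has a fixed program, finitely many registers, and a memory of nonnegative integers. It can load, store, add, subtract (truncating at 0), multiply, divide, branch on a comparison, and guess a number. An input of $m$ bits is placed in the first memory locations, as the number $m$ followed by pieces of $\lceil\log m\rceil$ bits. All other locations hold 0.

A language is in NLIN if such a machine has no accepting run on any nonmember, and accepts every member in $O(m/\log m)$ steps using numbers bounded by $m^{O(1)}$. The inclusions mentioned in Section 1 are proved in [8, 9]; see also [10]. A problem in NLIN is *NLIN-complete* if every language in NLIN has a many-one reduction to it that runs in linear time on a deterministic multitape Turing machine.

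**Theorem 1** TABLE WIDTH is NLIN-complete.

**Proof** We first show membership in NLIN. Let $s$ be the largest power of two not exceeding $(\log N)/4$.

1. Tabulate the matching relation for patterns of length $s$. This takes $O(N^{3/4}\log N)$ steps.
2. Guess a completion of each block of length $s$, and check it by one lookup.
3. Mark which of the at most $N^{1/4}$ strings of length $s$ occur, and count their distinct blocks of each length.
4. For the lengths $2s,4s,\dots,N$ in turn, number the distinct blocks by using the pair of numbers of the two halves as a memory address.

This gives all level widths in $O(N/\log N)$ steps.

For hardness, fix a language $L\in$ NLIN and an input $I$ of length $m$. Constants may depend on $L$, and we may assume that $m$ is large. We pass through an intermediate problem.

A *system* has parameters $V,q,d$, all powers of two. Its unknowns form rows $X_0,\dots,X_{V-1}$ and $Y_0,\dots,Y_{V-1}$, with subscripts taken modulo $V$. A row has $d$ cells, and a cell is a 9-tuple of digits from $\{0,\dots,q-1\}$. Cell $j$ of an $X$-row must lie in a given relation $R_j$, and cell $j$ of a $Y$-row in a given relation $R_{d+j}$. Some digits have prescribed values.

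A permutation $\pi$ of $\{0,\dots,V-1\}$ defines the $V$ *windows*
$$(X_t,\ X_{t+1},\ Y_{\pi(t)},\ Y_{\pi(t)+1}).$$
The system also has a nonempty list $E$ of equations, each of which equates two digit positions of a window. A *solution* is a choice of the rows and of $\pi$ such that all equations hold in all windows. It is *balanced* if, for each equation and each digit $a$, the common value of the two sides is $a$ in at most $2V/q$ windows.

**Lemma 1** There is a system with $V=\Theta(m/\log m)$, $q=2^{\lfloor(\log V)/10\rfloor}$ and $|R_j|\le q^5$, in which $d$ and $E$ depend only on $L$, with the following properties.

1. If $I\in L$, it has a balanced solution.
2. If $I\notin L$, it has no solution.
3. A multitape Turing machine can list its relations, and its prescribed digits row by row, in time $O(m)$.

**Proof** We use the known method of checking memory through a sorted list of accesses [10, 12]. Start with an all-zero memory, and let the run begin with loading steps that write the input. Let every step access exactly one location, and let an accepting machine idle. Take $V$ larger than the resulting time bound. Every number that is needed has a constant number of digits in base $q$.

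Row $X_t$ holds the program counter and registers before step $t$, and the access (time, address, old value, new value) of that step. Row $Y_v$ holds one access. We prescribe the time $t$ in $X_t$, flags marking the first and last row of each list, flags marking the loading steps, and the word to be loaded in each such step. We require the following of a window $(X_t,X_{t+1},Y_v,Y_{v+1})$.

- The state in $X_t$ is initial if $t=0$ and accepting if $t=V-1$. If $t<V-1$, the two states and the access in $X_t$ form a legal step.
- The accesses in $X_t$ and $Y_v$ are equal.
- If $v=0$, the old value in $Y_v$ is 0. If $v<V-1$, the pair (address, time) increases lexicographically from $Y_v$ to $Y_{v+1}$. In that case the old value in $Y_{v+1}$ is the new value in $Y_v$ if the addresses agree, and 0 otherwise.

Since $\pi$ is a permutation, these conditions make the $Y$-rows the sorted list of all accesses. Every old value is then the value last written to its address, or 0 if there is none. So the conditions can be satisfied exactly when $I\in L$.

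The conditions are checked by a fixed circuit whose gates are functions of two digits. It suffices to have constants, comparison, and the low and high digits of sums and products. Differences and quotients are verified by addition, multiplication and comparison.

For the moment let cells be triples. Store each data digit in a copy cell $(a,a,a)$. Add to the $X$-row a cell $(a,a',g(a,a'))$ for every gate $g$, express the wires by equations, and prescribe the output to be 1. Use chains of copy cells for fan-out. In this way each position of the $X$-row or $Y$-row is named at most once in the whole list of equations, counting both rows of that sort in the window together. Hence every individual digit takes part in at most one equation of one window. Unused copy cells make both rows have $d$ cells.

Finally, replace each entry $a$ of a triple by $(a,\xi,a+\xi \bmod q)$, where the mask $\xi$ is arbitrary. This gives relations with at most $q^5$ tuples. Prescriptions still refer to $a$. Replace each equation by two, one for the second components and one for the third. Together they imply the old equation.

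Conversely, take a solution before masking, an equation, and a digit $a$. Go through the $n_a$ windows in which both sides equal $a$, and give both sides the masks $0,1,2,\dots$ modulo $q$ in turn. These choices do not interfere with one another. Each digit then occurs as a second component, and likewise as a third component, at most
$$\sum_a\lceil n_a/q\rceil\le V/q+q\le 2V/q$$
times. So the solution is balanced.

The relations can be listed in time $o(V)$. The prescribed digits are obtained from a counter and one scan of $I$, in time $O(\log V)$ per row. □

We now write the system as a pattern. Let $\ell$ be the least power of two with $\ell\ge100\log V$, and let $f=\lceil0.6\log V\rceil$. A *letter* is a string of length $\ell$ of the form
$$\langle\kappa,i\rangle=\underbrace{1\,0\cdots0\ \kappa\ i_{\rm high}}_{\ell/2}\ \ \underbrace{0\cdots0\ i_{\rm low}}_{\ell/2}.$$
Here $i_{\rm high}$ and $i_{\rm low}$ are the halves of a $2f$-bit *index* $i$. The *kind* $\kappa$ is a constant-length code for one of
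$$\mathrm{name}_j,\ \mathrm{cell}_j\ (1\le j\le 2d),\qquad \mathrm{slot}_e\ (e\in E),\qquad \mathrm{blank},\qquad \mathrm{tag}.$$
Only slot kinds begin with 1, and only the tag kind ends with 1. A 9-tuple of digits is used as an index by concatenating its digits. Stars will occur only in kinds and indices.

Every letter begins with $10^{\ell/4}$. It has 1 at position 0 and 0 at each position that is a power of two, so it depends on all of its $\log\ell$ variables. There are only $O(V^{0.6})$ possible half-letters.

The *dictionary* $\Gamma$ consists of the letters

- $\langle\mathrm{name}_j,t\rangle$ for $t<V$,
- $\langle\mathrm{cell}_j,\tau\rangle$ for $\tau\in R_j$,
- $\langle\mathrm{slot}_e,i\rangle$ for $i<2V$,
- $\langle\mathrm{blank},(a,\dots,a)\rangle$ for $a<q$.

Row $X_t$ is represented by the pattern
$$A_t=\langle\mathrm{name}_1,t\rangle\langle\mathrm{cell}_1,\cdot\rangle\cdots\langle\mathrm{name}_d,t\rangle\langle\mathrm{cell}_d,\cdot\rangle,$$
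where the cell indices show the prescribed digits and have stars for the other digits. The pattern $B_v$ represents $Y_v$ in the same way, with $j=d+1,\dots,2d$. Replacing all indices by stars gives $A_*$ and $B_*$. Put
$$Q_t=A_tA_{t+1}B_*B_*,\qquad Q'_v=A_*A_*B_vB_{v+1}.$$

For $e\in E$ and a digit $a$, let $P_{e,a}$ be the pattern of $8d$ letters whose kinds and indices consist of stars, with three exceptions. The two digit positions named by $e$ hold $a$, every kind ends with 0, and the first kind begins with 0.

Fix some $e_0\in E$. The *lines* are the following $O(V)$ patterns of length $\lambda=16d\ell$.

| Type | Pattern | Range |
|---|---|---|
| dictionary line | $\gamma^{16d}$ | $\gamma\in\Gamma$ |
| slot line | $P_{e,\,i\bmod q}\,\langle\mathrm{slot}_e,i\rangle^{8d}$ | $e\in E,\ i<2V$ |
| check line | $Q_t\,\langle\mathrm{slot}_e,*\rangle^{8d}$ | $e\in E,\ t<V$ |
| cover line | $Q'_v\,\langle\mathrm{slot}_{e_0},*\rangle^{8d}$ | $v<V$ |

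An equation will be checked by forcing its check line to coincide with a slot line. A slot line can serve only one window, which is why we need balanced solutions. A similar problem with multiplicities is handled in [13] by enumerating them. Here the masks, an instance of additive secret sharing, avoid the enumeration. The use of fixed subfunctions to control the lower levels follows [3].

We call the following patterns *anchors*:

- the powers $\gamma^{2^j}$ with $\gamma\in\Gamma$ and $1\le 2^j\le16d$;
- the blocks of at least two letters of $A_tA_{t+1}$ and of $B_vB_{v+1}$, including these patterns themselves;
- the patterns $Q_t$;
- the slot lines.

Every anchor occurs as a block of a line. All anchors are split, except the powers $\gamma^{2^j}$ with $j\ge1$. Different anchors of equal length conflict. Indeed, a split pattern conflicts with a string whose halves are equal, and two split anchors of more than one letter are separated by their first name letter or by their slot letter.

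It follows that, in every completion of the lines and for every length from $\ell$ to $\lambda$, there are at least as many distinct blocks as anchors. We call the completion *perfect* if equality holds for all these lengths. Likewise there are at least as many distinct split blocks as split anchors, and we call the completion *tight* if equality holds here for all these lengths. A perfect completion is tight.

**Lemma 2** If $I\in L$, the lines have a perfect completion. If they have a tight completion, then $I\in L$.

**Proof** Take a balanced solution. Complete $Q_t$ and $Q'_{\pi(t)}$ to the code of window $t$. For each $e$ and $a$ there are $2V/q$ slot lines of $e$ beginning with $P_{e,a}$. So, for each $e$, we can assign to the windows distinct slot lines whose first halves they match.

Complete the check line for $(e,t)$ and its assigned slot line to the same string. If $e=e_0$, use this string also for cover line $\pi(t)$. In every unused slot line, complete $P_{e,a}$ to $\langle\mathrm{blank},(a,\dots,a)\rangle^{8d}$. Now every block of length at least $\ell$ matches an anchor, and each anchor is matched by only one string. The completion is perfect.

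Conversely, in a tight completion each split anchor is matched by exactly one distinct block, and each split block of length at least $\ell$ matches a split anchor. Let $\bar A_t$ and $\bar B_v$ be the blocks matching $A_t$ and $B_v$. Their letters are split and hence lie in $\Gamma$. So they describe rows that respect the relations and the prescribed digits.

The completion of $Q'_v$ is split, and the only split anchors of its length are the $Q_t$. It is therefore the unique block matching some $Q_t$, and it equals $\bar A_t\bar A_{t+1}\bar B_v\bar B_{v+1}$. Different $v$ give different blocks and hence different $t$. Thus $\pi(t)=v$ defines a permutation.

Finally, the completion of the check line for $(e,t)$ is split. It matches a slot line, and the slot kind shows that this line belongs to $e$. So equation $e$ holds in window $t$. We have a solution, and Lemma 1 gives $I\in L$. □

It remains to give all relevant levels the same bound. Let $a_j$ be the number of anchors of length $2^j\ell$, for $0\le j\le\log(16d)$. Let $M=\Theta(V)$ be the least power of two that is at least the number of lines and at least every $a_j$. Put $k=2M$ and $b_j=k-a_j$, so that $M\le b_j\le2M$.

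Define strings $J_{j,i}$ for $0\le i<b_j$ by $J_{0,i}=\langle\mathrm{tag},i\rangle$ and
$$J_{j,i}=\begin{cases}J_{j-1,i}\ J_{j-1,\min(i+M,\ b_{j-1}-1)}&(i<M),\\ J_{j-1,i-M}\ J_{j-1,0}&(i\ge M).\end{cases}$$
For each $j$ these strings are distinct, and for $j\ge1$ every $J_{j-1,i}$ is a half of one of them. None occurs in a completion of a line, since all kinds in the lines end with 0.

The table $T$ consists of the lines followed by the strings $J_{\log(16d),i}$, the last of which is repeated to make $4M$ strings in all. For any completion, the levels are as follows.

1. *Blocks longer than $\lambda$.* There are at most $2M=k$ of each length.
2. *Blocks of length $2^j\ell\le\lambda$.* There are at least $a_j+b_j=k$ distinct ones. Equality holds for all $j$ exactly when the completion of the lines is perfect.
3. *Blocks shorter than $\ell$.* These lie in half-letters, so there are $O(V^{0.6}\ell)<k$ distinct ones.

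By Lemma 2, width $k$ is attainable if and only if $I\in L$. The length of $T$ is $4M\lambda=O(V\log V)=O(m)$. Each string is produced from the lists of Lemma 1 by a constant number of copies, additions and comparisons of $O(\log V)$-bit numbers, and the lists are scanned a constant number of times. So the reduction runs in time $O(m)$. □

**Theorem 2** TABLE SIZE is NLIN-complete.

**Proof** The algorithm in the proof of Theorem 1 can also count split blocks, which gives membership.

For hardness, repeat a dictionary line until there are exactly $M$ lines. The table $T$ has $2M$ places of length $\lambda$. Put the lines in the places whose binary numbers have an even number of ones. Put the strings $\langle\mathrm{tag},i\rangle^{16d}$, $i<M$, in the other places.

Let $\sigma$ be the number of split anchors. Let $\mu$ be the number of distinct split blocks shorter than $\ell$ in the letters of $\Gamma$ and the $M$ tags. For any completion, the nodes are counted as follows.

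1. *Blocks longer than $\lambda$.* Each contains a tag that occurs in only one place. They are all distinct and split, and give $2M-1$ nodes.
2. *Blocks of length $\ell$ to $\lambda$.* The tags give $M$ nodes, since their higher powers are not split. The lines give at least $\sigma$ further nodes, with equality exactly for tight completions.
3. *Blocks shorter than $\ell$.* These give at least $\mu$ nodes. Equality holds for a perfect completion, whose lines use only letters of $\Gamma$.

By Lemma 2, size at most
$$K=\mu+\sigma+3M-1=O(V)$$
is attainable if and only if $I\in L$.

To compute $\mu$, list the $O(V^{0.6})$ halves of the relevant letters and sort their blocks. The list is immediate, because the indices of names, slots and tags form initial intervals, and there are only $O(\sqrt V)$ other letters. This takes time $o(V)$. The rest of the reduction takes time $O(m)$ as before. □

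### 3.2 Hardness for a Free Variable Ordering

Let FREE TABLE WIDTH and FREE TABLE SIZE be the two problems in which the BDD may use any variable ordering.

**Theorem 3** Every language in NLIN has deterministic polynomial-time many-one reductions to FREE TABLE WIDTH and to FREE TABLE SIZE that map inputs of length $m$ to tables of length $O(m)$.

**Proof** Let $T$ be the table of Theorem 1 for the width, or of Theorem 2 for the size. Put $\beta=1$ in the first case and $\beta=2$ in the second. Call an ordering *normal* if $S_j$ is the same set as in the natural ordering whenever $\ell\le2^j\le\lambda$. We embed $T$ in a completely specified table $G$, longer by a constant factor, that makes every other ordering too expensive.

*Variables.* Put $\ell_0=\ell/256<\log V$. Define constants $h$ and $h_0$ by $2^h\ell_0=2^{h_0}\ell=2\lambda$, and put $b=\beta(2^{h+1}-2)$. In the natural ordering the variables of $G$ form four groups $w,z,y,p$.

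- $w$ has $b$ bits. It is divided into $\beta$-bit fields $w[\alpha]$, one for each nonempty binary string $\alpha$ of length at most $h$. We also read it as the integer $\sum_i w_i2^i$.
- $z$ consists of $b$ parts, numbered from 0. Each part has $r$ words of $2^b$ bits.
- $y=y_1\cdots y_h$ has $h$ bits.
- $p$ has $\log\ell_0$ bits.

Write the length of $G$ as $N=2^n=2\lambda U=2^c|T|$, so that $U$ is the number of pairs $(w,z)$. Choose the least $r$ for which $c\ge c_1$, where $c_1\ge\max(b,3)$ is a constant fixed at the end. Then $c=O(1)$, $N=O(m)$ and $r=\Theta(\log V)$.

*Symbols.* We first fill the table with symbols instead of bits. Let $\rho$ rotate every word of $z$ by one position. Let $\delta_i$ have a 1 in the first position of each word of part $i$, and 0 elsewhere. Define
$$\varphi(w,z)=\rho^{\,w}\Big(z\oplus\bigoplus_{i:\,w_i=1}\delta_i\Big).$$
For fixed $w$, this is a bijective function of $z$. The *symbol* at the point $(w,z,y,p)$ is
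$$(\varphi(w,z),\ w^y,\ y,\ p),$$
where $w^y$ is $w$ with the fields indexed by prefixes of $y$ erased.

For a set $S$ of variables, put $i(S)=0$ if $S$ contains a variable of $w$ or $z$. Otherwise let $i(S)$ be the largest $i\le h$ such that $S$ contains none of $y_1,\dots,y_i$.

**Propositions**

1. Two different points with the same symbol differ in at least $r$ variables.
2. Let $x$ be a variable of $w$ or $z$. A pair of points that differ only in $x$ is determined by its two symbols, listed in the order $x=0$, $x=1$.
3. Every $S$-section of the symbol table arises from exactly $2^{\beta i(S)}$ assignments to the other variables. If there are several, they have different values of $w$.
4. Two different $S$-sections of the symbol table differ in at least half of their positions.

**Proof** 1. The points have the same $y,p,\varphi$, so they differ in some $w_i$. Rotation preserves the parity of a word. Hence each of the $r$ words of part $i$ has different parities at the two points.

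2. Let $\varphi,\varphi'$ be the first components of the symbols. If $x$ belongs to $z$ and has unit vector $u$, then $\varphi\oplus\varphi'=\rho^w u$. If $x=w_i$, and $w$ denotes the value with $w_i=0$, then $\varphi'\oplus\rho^{2^i}\varphi=\rho^{w+2^i}\delta_i$. As words have length $2^b$, either expression determines $w$. Then $\varphi$ determines $z$, and the symbols show $y$ and $p$.

3 and 4. If $S$ contains a variable of $w$ or $z$, both claims follow from 2 by pairing the positions along that variable.

Otherwise, a section shows $\varphi$, the fixed bits of $y$ and $p$, and every field of $w$ except those indexed by a common prefix of all values of $y$ in the section. There are $i(S)$ such fields. They may be changed arbitrarily, and exactly one $z$ then restores $\varphi$. This proves 3.

Two sections differ everywhere if they differ in $\varphi$ or in the fixed bits of $y,p$. Otherwise two different sections differ in a field $w[\alpha]$, where $\alpha$ is not a common prefix. This field is erased in at most half of the positions, which proves 4. □

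**Lemma 3** In polynomial time we can assign a bit to each symbol so that the resulting table $G$ has these properties.

(a) No block of length $\ell$ begins with $10^{\ell/4}$.

(b) If $2^{|S|}\ge\ell/4$, different $S$-sections of the symbol table give different $S$-sections of $G$.

**Proof** It suffices to obtain (b) for $2^{|S|}=\ell/4$, since two larger sections can be restricted to a subcube of this size through a position where they differ.

For such $S$ we have $|S|<r$, so the symbols within one section are distinct. By Proposition 4, two different sections have unequal symbols in at least $\ell/8$ corresponding positions. Each symbol lies in at most two of these pairs, so we can select $\ell/24$ or more disjoint pairs. If the bits are chosen at random, all selected pairs receive equal bits with probability at most $2^{-\ell/24}\le V^{-4}$. There are at most $n^{\log\ell}N^2=V^{2+o(1)}$ such bad events.

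A given block violates (a) with probability $2^{-\ell/4-1}$. So the expected number of bad events is less than 1. The probability of each event, conditioned on any partial assignment, is easy to compute exactly. The method of conditional expectations therefore finds a suitable assignment in polynomial time. □

Let $T'$ be $G$ with its initial segment replaced by $T$. This is the part in which the first $c$ variables are 0, and it has $w=0$. By (a), a block of $G$ of length at least $\ell$ never equals a block of a completion of $T$.

For $0\le i\le h$ put
$$g_i=U\,2^{(1-\beta)i}.$$
By Proposition 3, $G$ has at most $g_i$ distinct blocks of length $2\lambda/2^i$. For $1\le i\le h_0$ it has exactly $g_i$, by (b). All of these survive in $T'$, because each has a copy with $w\ne0$.

Put $\varepsilon=2^{1-c}$. We claim the following for every completion of $T'$.

> (∗) If $2^{|S|}\ge\ell$, there are at least $(1-\varepsilon)\,2^{\,n-|S|-\beta i(S)}$ distinct $S$-sections that depend on every variable of $S$.

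Adjacent points have different symbols. So, by (b), every section of $G$ with at least $\ell/2$ positions depends on all its variables. If $S$ contains at most one of the first $c$ variables, at most an $\varepsilon$ fraction of the assignments give sections that meet $T$. Then (∗) follows from Proposition 3 and (b).

Suppose instead that $S$ contains two of them, $x$ and $x'$. Setting $x=1$ leaves sections of $G$ in which $x'$ is still free. These are all distinct and depend on all their variables. Setting $x'=1$ shows dependence on $x$. This proves (∗).

If $2^{|S|}\ge2\lambda$, then $i(S)=0$. If $2^{|S|}=2\lambda/2^i$ with $1\le i\le h_0$, then $i(S)\le i$, with equality only when $S$ consists of the last variables of the natural ordering. So in every ordering the level of these sections has at least $(1-\varepsilon)g_i$ nodes. In an ordering that is not normal, it has at least $(1-\varepsilon)2^\beta g_i$ nodes for some such $i$.

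*Width.* Here $g_i=U=2^ck$, and we take the bound $U+k$. An ordering that is not normal has width at least $2(1-\varepsilon)U>U+k$, because $c\ge3$.

In a normal ordering, $G$ contributes exactly $U$ blocks of each length from $\ell$ to $\lambda$. Width at most $U+k$ thus leaves at most $k$ for $T$, which implies $I\in L$ as in Theorem 1.

Conversely, let $I\in L$, and use a perfect completion and the natural ordering. There are at most $U$ blocks of each length above $\lambda$. For every other length, $T$ contributes at most $k$ distinct blocks and $G$ at most $U$. For lengths below $\ell_0$, the last bound holds because $2^{\ell_0}\le V\le U$.

*Size.* Here $U=2^cM$ and $g_i=2^{-i}U$. Put
$$H=2U-1+g_1+\dots+g_{h_0}<3U.$$
For a normal ordering, the nodes are counted as follows.

1. *Sections longer than $\lambda$.* Pair the $2U$ blocks of length $\lambda$ along any one of the variables that index them. We claim that the ordered pairs are distinct, and that each has two different members.

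   For pairs inside $G$, this follows from Propositions 1 and 3 and (b). A pair inside $T$ contains a unique tag, by the parity rule of Theorem 2. In the mixed pairs, the members from $G$ all have the same $w$, so they are distinct by Proposition 3 and (b). Property (a) separates the two members of a mixed pair, and it separates the three types of pairs.

   These levels therefore form a complete tree with $2U-1$ nodes.

2. *Sections of length $\ell$ to $\lambda$.* These are the blocks. Those of length $\ell$ depend on all their variables, and for longer ones the first variable is the natural one. They give at least $g_1+\dots+g_{h_0}+M+\sigma$ nodes, with equality exactly for tight completions.

3. *Sections shorter than $\ell$.* Consider the nodes required on these levels by the letters of $\Gamma$, the tags, and the blocks of length $\ell$ of $G$. Let $\mu'$ be their minimum number over all orderings of the last $\log\ell$ variables. We compute it by trying all $(\log\ell)!=V^{o(1)}$ orderings. Every completion needs at least $\mu'$ nodes here, and a perfect completion attains $\mu'$ with the best ordering.

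Take the bound $K'=H+M+\sigma+\mu'$. By Lemma 2, it is attainable with a normal ordering if and only if $I\in L$. The natural ordering shows that
$$\mu'\le\mu+(g_{h_0+1}+\dots+g_h)+2^{\ell_0}\le\mu+g_{h_0}+V.$$
Hence $K'\le H+g_{h_0}+K+V$.

On the other hand, by (∗), an ordering that is not normal needs at least
$$(1-\varepsilon)(H+3g_{h_0})\ \ge\ H+3g_{h_0}-5\varepsilon U\ =\ H+3g_{h_0}-10M$$
nodes. We have $g_{h_0}=2^{c-h_0}M$, while $K+V=O(M)$ with a constant independent of $c$. So this number exceeds $K'$ when $c_1$ is large enough. □

### 3.3 Lower Bounds on the Running Time

We use two known results. By [14], some language is accepted in linear time by a nondeterministic multitape Turing machine but by no deterministic one in linear time. By the sparsification lemma [15], ETH implies that there are constants $D,\delta>0$ such that 3-SAT with $\nu$ variables and at most $D\nu$ clauses cannot be solved in time $O(2^{\delta\nu})$.

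**Corollary 1**

1. No deterministic multitape Turing machine solves TABLE WIDTH or TABLE SIZE in time $O(N)$.
2. Each of the four problems can be solved in time $2^{o(N)}$ if and only if every language in NLIN can be decided in time $2^{o(m)}$.
3. Under ETH there is $\delta'>0$ such that none of the four problems can be solved in time $O(2^{\delta' N/\log N})$.

**Proof** The first claim follows from Theorems 1 and 2 and [14].

In the second claim, the "only if" part follows from the three reductions. For the converse, the fixed-ordering problems are in NLIN, and a free-ordering instance can be decided by solving $n!=2^{o(N)}$ fixed-ordering instances.

For the third claim, a formula with $O(\nu)$ clauses has $O(\nu\log\nu)$ bits. It is mapped to a table with $N/\log N=O(\nu)$. □

The hardness in [3] is concentrated in a single level, and minimizing one specified level is noted there to be NP-complete. We note that this one-level problem can be solved in time $2^{O(N/\log N)}$. If its blocks are shorter than $(\log N)/2$, we try all of the at most $2^{\sqrt N}$ sets of binary strings of that length. Otherwise there are at most $2N/\log N$ blocks. Patterns with no pairwise conflict have a common completion, so the answer is the chromatic number of the conflict graph, which can be computed in single-exponential time [16].

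Thus the one-level problem cannot be NLIN-hard under reductions of linear length, unless all of NLIN can be decided in time $2^{O(m/\log m)}$. Our reductions use the interaction of a constant number of levels.

## 4 Conclusion

We have reduced every language in NLIN to BDD identification from partial truth tables with only a constant-factor increase in length. This holds for the width and for the size, and for fixed and free orderings. An algorithm running in time $2^{o(N)}$ for any of these problems would therefore give a $2^{o(m)}$-time algorithm for all of NLIN.

From ETH alone we obtain the exponent $\Omega(N/\log N)$. Whether ETH also excludes time $2^{o(N)}$ remains open, and by Corollary 1 this is now a question about NLIN itself. It also remains to decide whether the reductions for a free ordering can run in linear time.
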